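# Pareto Set Identification With Few Posterior Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto set identification (PSI) asks for the items whose vector of means is dominated by no other. The PSIPS algorithm of Kone, Jourdan and Kaufmann reaches the optimal asymptotic sample complexity by testing posterior draws. It needs a known covariance matrix and at least $1/\delta$ draws to stop at risk $\delta$, and its $\delta$-correctness for linear PSI was left open. We give an algorithm, PSIVote, that is $\delta$-correct and asymptotically optimal for transductive linear PSI over convex parameter sets, bounded or not, even when every arm has its own unknown covariance matrix. Its total number of draws exceeds $\log(1/\delta)$ by a factor that may diverge arbitrarily slowly. We also prove a matching lower bound. A stopping rule that only sees whether each draw contradicts the empirical Pareto set cannot in general be asymptotically optimal with $O(\log(1/\delta))$ draws, whatever the sampling rule.

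## 1 INTRODUCTION

A treatment or a hardware design is usually judged on several noisy criteria, whose correlations are rarely known in advance. Finding the undominated options with the fewest experiments leads to a difficult optimization problem. Kone, Jourdan and Kaufmann (2025), cited below as KJK, showed that posterior draws can replace this optimization. We study when this replacement is valid and how many draws it takes.

Let $\mathcal A\subset\mathbb R^h$ be a set of $K$ arms spanning $\mathbb R^h$, scaled so that $\|a\|\le1$. An instance $\nu$ has a regression matrix $\theta\in\Theta\subseteq\mathbb R^{h\times d}$. Pulling $a$ returns an independent sample of $\nu_a=\mathcal N(\mu_a,\Sigma_a)$, where $\mu_a=\theta^\top a$. We treat two models.

- In the *known model*, which is that of KJK, every $\Sigma_a$ equals a given positive definite matrix $\Sigma$.
- In the *unknown model*, the $\Sigma_a$ are arbitrary positive definite matrices, and the learner has no bounds on them.

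**Pareto Set Identification.** Let $\mathcal Z\subset\mathbb R^h$ be a finite set of answers. Under $\lambda\in\mathbb R^{h\times d}$, answer $x$ dominates $z$ if $\lambda^\top(x-z)$ is nonzero and has no negative entry. The undominated answers form the Pareto set $S^\star(\lambda)$. We write $S^\star=S^\star(\theta)$ and $\mathrm{Alt}(S)=\{\lambda:S^\star(\lambda)\ne S\}$. A parameter is *tied* if two distinct answers have equal means on some objective. The following assumption holds throughout.

**Assumption 1.** The interior $\Theta^\circ$ is nonempty and convex, $\Theta$ lies in its closure, and $S^\star(\cdot)$ is not constant on $\Theta$. Either $0\in\Theta^\circ$, or no point of $\Theta\setminus\Theta^\circ$ is tied.

This allows $\mathbb R^{h\times d}$, norm balls around the origin and open convex sets. It also allows any convex set with nonempty interior, once its tied boundary points are removed. Without a boundary condition, $\Theta\cap\mathrm{Alt}(S)$ could be a single point, which a continuous posterior never hits.

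**Fixed-confidence PSI.** An algorithm chooses arms adaptively, stops after $\tau_\delta$ observations and returns a set $\widehat S_{\tau_\delta}$. It is *$\delta$-correct* if $\mathbb P_\nu(\tau_\delta<\infty,\widehat S_{\tau_\delta}\ne S^\star)\le\delta$ on every instance of the model. Besides $\tau_\delta$, we count the total number $Q_\delta$ of posterior draws.

**Notation.** We identify $\mathbb R^{h\times d}$ with the Euclidean space $\mathbb R^n$, $n=hd$, and denote open balls by $\mathbb B(\lambda,u)$. After $t$ observations, arm $a$ has been pulled $N_{t,a}$ times and has sample mean $\bar X_{t,a}$. Let $V_w=\sum_aw_aaa^\top$ and $V_t=V_{N_t}$, and let $\triangle$ be the simplex over $\mathcal A$. The least-squares estimator is $\widehat\theta_t$, and $\widehat S_t=S^\star(\widehat\theta_t)$. We abbreviate $L=\log(1/\delta)$.

**Lower Bound.** Put $\varphi(x)=x/2$ in the known model and $\varphi(x)=\frac12\log(1+x)$ in the unknown model. Define
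$$\ell_a(\lambda)=\varphi\big(\|\lambda^\top a-\mu_a\|^2_{\Sigma_a^{-1}}\big),\qquad T^\star(\nu)^{-1}=\max_{w\in\triangle}\ \inf_{\lambda\in\Theta\cap\mathrm{Alt}(S^\star)}\ \sum_aw_a\ell_a(\lambda).$$
The maximizers are the *optimal allocations*.

**Lemma 1.** *Every $\delta$-correct algorithm satisfies $\mathbb E_\nu[\tau_\delta]\ge T^\star(\nu)\log(1/(2.4\delta))$.*

This is standard. Kaufmann et al. (2016) show that $\sum_a\mathbb E_\nu[N_{\tau_\delta,a}]\mathrm{KL}(\nu_a,\nu'_a)\ge\log(1/(2.4\delta))$ whenever $\nu'$ has a different answer. Give $\nu'_a$ the mean $\lambda^\top a$ and, in the unknown model, the covariance $\Sigma_a+x_ax_a^\top$ with $x_a=\lambda^\top a-\mu_a$. The divergence is then $\ell_a(\lambda)$. An algorithm is *asymptotically optimal* if $\mathbb E_\nu[\tau_\delta]/L\to T^\star(\nu)$ as $\delta\to0$.

### 1.1 Algorithms

**Stopping Rules.** The generalized likelihood ratio (GLR) rule (Garivier and Kaufmann, 2016) minimizes a loss over the non-convex set $\Theta\cap\mathrm{Alt}(\widehat S_t)$. Say that a posterior draw *dissents* if it falls in this set. The PS rule of KJK makes $M(t,\delta)$ draws from a posterior inflated by $c(t,\delta)$ and stops when none dissents. We call such a rule *unanimous*. KJK prove its correctness, with $M\ge1/\delta$, for unstructured PSI ($\mathcal A=\mathcal Z$ is the canonical basis and $\Theta=\mathbb R^{K\times d}$) and for $d=1$ with $\Theta=\mathbb R^h$.

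**Sampling Rules.** PSIPS plays an online learner against a dissenting draw, found by rejection in every round. Theorem 1 of KJK states that $\limsup\mathbb E_\nu[\tau_\delta]/L\le T^\star(\nu)$ if $\limsup(c\log M)/L\le1$. It covers the known model, for unstructured PSI and for bounded convex $\Theta$. In the second case, they leave open whether any such $(c,M)$ is $\delta$-correct. They also ask about unknown arm-dependent covariances.

### 1.2 Contributions

We answer both questions and determine the number of draws required.

1. PSIVote is $\delta$-correct and asymptotically optimal in both models, with no boundedness assumption (Theorem 1).
2. It needs $\omega(\log(1/\delta))$ draws in total, with arbitrarily slow divergence, where PSIPS needs at least $1/\delta$ (Theorem 1).
3. In a class of algorithms containing both PSIPS and PSIVote, $O(\log(1/\delta))$ draws force a constant-factor loss in sample complexity. For unanimous rules, so does any fixed power of $\log(1/\delta)$ (Theorem 2).

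The main tool is a non-asymptotic two-sided estimate of the probability of dissent (Lemma 3). We also calibrate the unmodified PS rule in the linear setting (Lemma 5).

### 1.3 Related Work

Bandit PSI goes back to Auer et al. (2016). Crepon et al. (2024) reach asymptotic optimality for unstructured arms with independent objectives by computing the GLR. Das et al. (2025) give a Frank–Wolfe method for Pareto optimal policies over unstructured arms. Kone, Kaufmann and Richert (2025) prove gap-based bounds for linear PSI, which do not identify the constant $T^\star$.

Jourdan et al. (2023) handle unknown variances in unstructured best-arm identification, where the cost $\frac12\log(1+x)$ also appears. Prabhu et al. (2020) treat general tests in vector exponential families. Their policy solves the GLR and allocation problems exactly, and its optimality assumes a continuous selection of optimal allocations.

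Russo (2016) and Li et al. (2024) use posterior draws to choose arms. Wang and Zhu (2022) use them to stop, and Kone and Jamieson (2026) carry this approach to Markov decision processes. We know of no earlier lower bound on the number of draws that such stopping rules need.

Several ingredients are borrowed. Testing inflated posterior draws against $\mathrm{Alt}(\widehat S_t)$ is the idea of Wang and Zhu and of KJK. Counting exceedances is classical in Monte Carlo testing (Besag and Clifford, 1991). Lemma 3 is a quantitative form of the Laplace principle used by Russo, and the shrinking of a convex set in Lemma 2 appears in the regret analyses of Li et al. and KJK. Our sampling rule combines constraint sampling (Calafiore and Campi, 2005) with lazy updates (Jedra and Proutiere, 2020).

## 2 PSIVOTE ALGORITHM

The user chooses a non-decreasing function $g:[1,\infty)\to\{1,2,\dots\}$ with $g(t)\le t$ and $g(t)\to\infty$. It caps the number of draws per observation. Set
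$$k_0=16K^2(d+1)^2,\qquad k=k(t)=\max\{k_0,\sqrt{\log g(t)}\},\qquad \eta=\frac kt,\qquad \gamma=\frac{d+1}{\sqrt k}.$$
Decisions are made at the deterministic *checkpoints*
$$t_1=Kk_0^2,\qquad t_{j+1}=t_j+\lfloor(1+2K\gamma_j)t_j/k_j\rfloor+K,$$
where $k_j,\gamma_j$ are the values at $t_j$. We put $t_0=0$.

> **Algorithm 1 (PSIVote).** Pull each arm $k_0^2$ times. For $j=1,2,\dots$, with $t=t_j$:
>
> 1. Make $M_j=g(t_j)(t_j-t_{j-1})$ independent draws as in Section 2.1. Let $\mathcal D_j$ be the set of dissenting draws.
> 2. If $|\mathcal D_j|+\beta_t<M_jq_t/2$, with $\beta_t$ and $q_t$ as in (2), stop and return $\widehat S_t$.
> 3. Compute $w_j$ by the linear program (3).
> 4. Pull each arm $a$ at least $(w_{j,a}+2\gamma_j)t_j/k_j$ times, making $t_{j+1}-t_j$ pulls in all.

### 2.1 The Voting Stopping Rule

In the known model, let $\widehat\mu_{t,a}=\widehat\theta_t^\top a$ and $\widehat\Sigma_{t,a}=\Sigma$. In the unknown model, let $\widehat\mu_{t,a}=\bar X_{t,a}$, and let $\widehat\Sigma_{t,a}$ be the sample covariance of arm $a$ with divisor $N_{t,a}$. Define
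$$\widehat\ell_{t,a}(\lambda)=\varphi\big(\|\lambda^\top a-\widehat\mu_{t,a}\|^2_{\widehat\Sigma_{t,a}^{-1}}\big),\qquad \mathcal L_t=\sum_aN_{t,a}\widehat\ell_{t,a},\qquad G_t(S)=\inf_{\Theta\cap\mathrm{Alt}(S)}\mathcal L_t .$$
Under a flat prior on $\theta$, and the priors $\det(\Sigma_a)^{-(d+1)/2}$ in the unknown model, the posterior of $\theta$ is proportional to $e^{-\mathcal L_t}$. We draw from its tempered version $e^{-\eta\mathcal L_t}$.

**Draws.** Fix a basis $\mathcal B\subseteq\mathcal A$ of $\mathbb R^h$. Let $b\in(0,1]$ be the least singular value of the matrix with rows $\mathcal B$.

In the known model, a draw is $\lambda\sim\mathcal N(\widehat\theta_t,\eta^{-1}\Sigma\otimes V_t^{-1})$, and it is always kept.

In the unknown model, we draw the vectors $\lambda^\top a$, $a\in\mathcal B$, independently with densities proportional to $\exp(-\eta N_{t,a}\widehat\ell_{t,a})$. These are multivariate Student laws with $\eta N_{t,a}-d>0$ degrees of freedom, and the vectors determine $\lambda$. The draw is kept with probability $\exp(-\eta\sum_{a\notin\mathcal B}N_{t,a}\widehat\ell_{t,a}(\lambda))$. Discarded draws count toward $M_j$ and $Q_\delta$.

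Let $p_t(S)$ be the probability, given the data, that a draw is kept and lies in $\Theta\cap\mathrm{Alt}(S)$. A draw *dissents* if this happens for $S=\widehat S_t$.

**Probability of Dissent.** The alternative set has substantial volume near each of its points.

**Lemma 2.** *There is $\kappa\in(0,1]$, depending only on $\Theta$ and $\mathcal Z$, such that for all $S\subseteq\mathcal Z$, $\lambda\in\Theta\cap\mathrm{Alt}(S)$ and $u\in(0,1]$,*
$$\operatorname{vol}\big(\Theta\cap\mathrm{Alt}(S)\cap\mathbb B(\lambda,u)\big)\ge\Big(\frac{\kappa u}{1+\|\lambda\|}\Big)^n.$$
*Moreover, if $T^\star(\nu)<\infty$, then $S^\star(\cdot)$ is constant near $\theta$ in $\mathbb R^n$.*

The algorithm uses any valid $\kappa$, and Appendix D gives a formula. Let $H_t$ be the least $H\ge k$ such that $\|\widehat\mu_{t,a}\|\le H$ and $H^{-2}I\preceq\widehat\Sigma_{t,a}\preceq H^2I$ for all $a$. Put
$$\Lambda_t=1+n\log\frac{10\sqrt h\,H_t^4}{\kappa b^2}.$$

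**Lemma 3.** *If $N_{t,a}\ge\gamma t$ for all $a$, then for every $S\subseteq\mathcal Z$,*
$$-\Big(1+\frac{h+1}{\sqrt k}\Big)\eta G_t(S)-\Lambda_t\ \le\ \log p_t(S)\ \le\ -\Big(1-\frac1{\sqrt k}\Big)\eta G_t(S)+\Lambda_t.\tag{1}$$

**Correctness.** The thresholds of Algorithm 1 are
$$\beta_t=\frac k{k-1}\log\frac{t^{2Kd+2}}\delta,\qquad q_t=\exp\Big(-\Big(1+\frac{h+1}{\sqrt k}\Big)\eta\beta_t-\Lambda_t\Big).\tag{2}$$

**Lemma 4.** *In both models, PSIVote is $\delta$-correct for every $\delta\in(0,1)$.*

Lemma 2 also settles the calibration problem in the form posed by KJK. Consider the known model with $\Theta\subseteq\mathbb B(0,R)$, and let $\sigma_-^2\le\sigma_+^2$ be the extreme eigenvalues of $\Sigma$. Let $\widehat\theta_t^\xi$ be the ridge estimator with parameter $\xi>0$, and let $\Gamma_t=\Sigma\otimes(V_t+\xi I)^{-1}$. Take any threshold $\bar\beta=\bar\beta(t,\delta)\ge1$ with
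$$\mathbb P_\nu\big(\exists t:\|\widehat\theta^\xi_t-\theta\|^2_{\Gamma_t^{-1}}>2\bar\beta(t,\delta)\big)\le\delta/2$$
on every instance. The method of mixtures gives one with $\bar\beta\sim L$ for fixed $t$ (Abbasi-Yadkori et al., 2011; KJK).

**Lemma 5.** *Let $u=\min\{1,\sigma_-(\bar\beta(t+\xi))^{-1/2}\}$ and*
$$\bar q=e^{-\bar\beta-2}\Big(\frac{\kappa u\sqrt\xi}{\sqrt{2\pi}\,\sigma_+(1+R)}\Big)^n,\qquad M(t,\delta)=\Big\lceil\frac1{\bar q}\log\frac{4(t+1)^2}\delta\Big\rceil .$$
*The unanimous rule with $M(t,\delta)$ draws from $\mathcal N(\widehat\theta^\xi_t,\Gamma_t)$ is $\delta$-correct under any sampling rule. If $\bar\beta\sim L$, then $\log M(t,\delta)\sim L$, so the condition of Theorem 1 of KJK holds with $c=1$.*

### 2.2 Sampling Rule

We replace the alternative set in the definition of $T^\star$ by the dissenting draws:
$$w_j\in\operatorname*{argmax}_{w\in\triangle}\ \min_{\lambda\in\mathcal D_j}\ \sum_aw_a\widehat\ell_{t_j,a}(\lambda).\tag{3}$$
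If $\mathcal D_j$ is empty, $w_j$ is uniform.

**Computational Cost.** Testing a draw takes one Pareto set computation, one membership test for $\Theta$ and $K$ quadratic forms. Each checkpoint solves one linear program with $K+1$ variables and at most $M_j+K+1$ constraints. The algorithm never optimizes over the alternative set and never waits for a dissenting draw.

## 3 THEORETICAL GUARANTEES

**Expected Sample Complexity.** Only step 2 of Algorithm 1 depends on $\delta$, so all the $\tau_\delta$ can be defined on a single run.

**Theorem 1.** *In both models and for every $g$ as above, PSIVote is $\delta$-correct. Let $T^\star=T^\star(\nu)<\infty$. For each $\varepsilon>0$ there is a random variable $Y_\varepsilon$, with finite moments of all orders, such that*
$$\tau_\delta\le(1+\varepsilon)T^\star\log(1/\delta)+Y_\varepsilon\qquad\text{for all }\delta\in(0,1).$$
*As $\delta\to0$,*
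$$\frac{\mathbb E_\nu[\tau_\delta]}{\log(1/\delta)}\to T^\star\qquad\text{and}\qquad\mathbb E_\nu[Q_\delta]\le3T^\star L\,g(3T^\star L)+O(1).$$
*For any budget $\bar Q(\delta)>0$ with $\bar Q(\delta)/\log(1/\delta)\to\infty$, a single choice of $g$ gives $\mathbb E_\nu[Q_\delta]=o(\bar Q(\delta))$ on all these instances.*

**Number of Posterior Draws.** Work in the known model and fix $\xi\ge0$. Here and in Appendix F, $\widehat\theta_t$ stands for $\widehat\theta^\xi_t$. A *voting algorithm* recommends $\widehat S_t$ and has the following form.

- After each observation, the stopping rule may request votes, one at a time. For each vote it picks $c>0$, and it is told whether a fresh draw from $\mathcal N(\widehat\theta_t,c\Gamma_t)$ lies in $\Theta\cap\mathrm{Alt}(\widehat S_t)$.
- Its choices depend only on $\delta$, the time, earlier votes, private randomness and the labels $s_t(\widehat\theta_t)$ seen so far. For all large $t$, the function $s_t$ must be constant on a fixed neighbourhood of $\theta$.
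- The sampling rule is arbitrary. It may use $\delta$, all the observations and the draws themselves.

When $T^\star(\nu)<\infty$, PSIPS is a voting algorithm with label $\widehat S_t$, and PSIVote is one with label $(\widehat S_t,H_t)$.

**Theorem 2.** *Suppose that $T^\star=T^\star(\nu)<\infty$ and that $V_w$ is invertible for every optimal allocation $w$. There is $c_0>0$, depending only on the problem, the instance and the neighbourhood above, with the following property. Let $\rho>0$, and consider $\delta$-correct voting algorithms along a sequence $\delta\to0$. Assume that either*

*(a) $\mathbb E_\nu[Q_\delta]\le\rho L$, or*

*(b) the rule is unanimous, its parameters $(M,c)$ are functions of $(t,\delta,s_t(\widehat\theta_t))$, and $M\le L^\rho$ for $t\le2T^\star L$.*

*Then, along this sequence,*
$$\liminf\frac{\mathbb E_\nu[\tau_\delta]}{\log(1/\delta)}\ge\Big(1+\frac{c_0}{1+\rho}\Big)T^\star.$$

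The invertibility condition holds for every unstructured instance with $T^\star<\infty$. Moving any single mean can change the Pareto set, so optimal allocations have full support.

On the instances of Theorem 2, asymptotically optimal $\delta$-correct voting algorithms with $O(\bar Q(\delta))$ expected draws therefore exist **if and only if** $\bar Q(\delta)/\log(1/\delta)\to\infty$. Part (b) shows that no tuning of the PS rule attains this threshold.

### 3.1 Proof Sketches

**Theorem 1.** By Lemma 3, the probability of dissent is about $\exp(-kG_t(\widehat S_t)/t)$. Since $k$ diverges very slowly, slightly more than $t$ draws give an upper confidence bound on this probability at risk $e^{-\beta_t}$. Counting dissents thus certifies that $G_t(\widehat S_t)>\beta_t$. For the sampling rule, finitely many alternatives approximate the infimum in $T^\star$ for all allocations at once. The dissenting draws eventually come close to each of them.

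**Theorem 2.** A nearly optimal algorithm usually stops within the window $(1\pm\varepsilon)T^\star L$. At the start of this window, we switch the source of the observations to an alternative $\lambda$. The history before the switch has probability roughly $\delta^{1-\varepsilon}$ under $\lambda$. Each later vote carries only $O(\varepsilon^2)$ information about the switch, whatever its inflation. With $\rho L$ votes, the error probability under $\lambda$ is then about $\delta^{1-\varepsilon+O(\rho\varepsilon^2)}$, which exceeds $\delta$ for small $\varepsilon$.

## 4 PERSPECTIVES

Posterior draws suffice for correct and asymptotically optimal linear PSI, with or without knowledge of the covariances. For voting algorithms, the threshold on their number is $\log(1/\delta)$.

The optimality statements are asymptotic in $\delta$ for a fixed problem. PSIVote cannot stop until $M_j$ exceeds $e^{\Lambda_t}$, which is exponential in $hd$, and a slowly growing $g$ makes $Y_\varepsilon$ large. We have not tuned the constants and make no empirical claim. Theorem 2 does not cover stopping rules that inspect the positions of the draws or optimize over the alternative set. The best trade-off between draws and observations at moderate $\delta$ remains open.

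## A OUTLINE AND NOTATION

Appendix B proves Lemmas 4 and 5. Appendix C analyzes the sampling rule. Appendix D proves Lemmas 2 and 3. Appendices E and F prove Theorems 1 and 2. Appendices G and H contain the auxiliary Lemmas 7–9.

Write $U=\Theta\cap\mathrm{Alt}(S^\star)$, $v=1/T^\star$ and $\ell=(\ell_a)_a$. For $w\in\mathbb R_+^K$, let $F(w)=\inf_{\lambda\in U}\langle w,\ell(\lambda)\rangle$. This function is nonnegative, monotone, homogeneous, superadditive and upper semicontinuous, and $\max_\triangle F=v$.

The schedule satisfies
$$k_j^2\le t_j,\qquad\frac{t_j}{k_j}\le t_{j+1}-t_j\le\frac{2t_j}{k_j},\qquad N_{t_j,a}\ge\gamma_jt_j,\qquad M_j\ge\frac{g(t_j)t_j}{2k_j}.\tag{4}$$
The first bound follows from $t_1\ge k_0^2$ and $g(t)\le t$. The second uses $K\gamma_j\le1/4$ and $t_j/k_j\ge k_0\ge2K$. The third holds at $t_1$. It propagates because $\gamma_j$ is non-increasing and each arm receives at least $2\gamma_jt_j/k_j\ge\gamma_j(t_{j+1}-t_j)$ new pulls. The fourth follows from the second. Step 4 of the algorithm is feasible because rounding up adds fewer than $K$ pulls.

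## B CORRECTNESS OF THE STOPPING RULE

**Proof of Lemma 4.** If $D$ is binomial with parameters $(M,p)$, then $\mathbb E e^{\pm D}\le\exp(Mp(e^{\pm1}-1))$. Markov's inequality gives, for $x\ge0$,
$$\mathbb P(D<Mp/2-x)\le e^{-x},\qquad\mathbb P(D>2Mp+x)\le e^{-x}.\tag{5}$$
Let $t=t_j$, and suppose that $\widehat S_t\ne S^\star$ and $\mathcal L_t(\theta)\le\beta_t$. Then $\theta\in\Theta\cap\mathrm{Alt}(\widehat S_t)$, so $G_t(\widehat S_t)\le\beta_t$. Lemma 3 gives $p_t(\widehat S_t)\ge q_t$. By (5), the conditional probability of stopping at $t$ is at most $e^{-\beta_t}\le\delta/t^2$.

By Lemma 7, $\mathbb P(\mathcal L_t(\theta)>\beta_t)\le\delta/t^2$. The error probability is thus at most $2\delta\sum_{t\ge3}t^{-2}<\delta$. ∎

**Proof of Lemma 5.** Suppose that the candidate set at time $t$ is wrong and that $\|\widehat\theta_t^\xi-\theta\|^2_{\Gamma_t^{-1}}\le2\bar\beta$. For $\lambda\in\mathbb B(\theta,u)$ we have $\|\lambda-\theta\|^2_{\Gamma_t^{-1}}\le u^2(t+\xi)/\sigma_-^2\le1/\bar\beta$. Hence
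$$\tfrac12\|\lambda-\widehat\theta^\xi_t\|^2_{\Gamma_t^{-1}}\le(1+1/\bar\beta)\bar\beta+\frac{1+\bar\beta}{2\bar\beta}\le\bar\beta+2.$$
Since $\det\Gamma_t\le(\sigma_+^2/\xi)^n$, Lemma 2 at $\theta$ shows that each draw dissents with probability at least $\bar q$. The rule then stops with probability at most $e^{-M\bar q}\le\delta/(4(t+1)^2)$. These terms sum to less than $\delta/2$.

Finally, for fixed $t$, $\log M=\bar\beta+O(\log\bar\beta+\log L)$ as $\delta\to0$. ∎

## C SADDLE-POINT CONVERGENCE

We run the algorithm without stopping, on an instance with $v>0$. Constants in this appendix do not depend on $t$ or $\delta$.

**Lemma 6.** *For every $v_1<v$ there is a random variable $Y$ with all moments finite such that, at each checkpoint $t=t_j\ge Y$,*
$$\widehat S_t=S^\star,\qquad H_t=k,\qquad G_t(S^\star)\ge v_1t,\qquad|\mathcal D_j|\le2M_jp_t(S^\star)+t.$$

*Proof.* Fix a small $\varepsilon\in(0,1)$, and let $U_\varepsilon\subset U$ be the finite set of Lemma 9. Call $t=t_j$ *good* if the following three conditions hold.

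- **(G1)** $\widehat S_t=S^\star$ and $H_t=k$. For all $a$, on the whole of $\mathbb R^n$, we have $\widehat\ell_{t,a}\le(1+\varepsilon)\ell_a+\varepsilon$ and $\ell_a\le(1+\varepsilon)\widehat\ell_{t,a}+\varepsilon$.
- **(G2)** For each $\lambda'\in U_\varepsilon$, some $\lambda\in\mathcal D_j$ satisfies $\ell_a(\lambda)\le\ell_a(\lambda')+\varepsilon$ for all $a$.
- **(G3)** $|\mathcal D_j|\le2M_jp_t(\widehat S_t)+t$.

**Bad checkpoints are rare.** By (4), $N_{t,a}\ge t^{3/4}$. Apply Gaussian and chi-square tail bounds, with a union bound over the values of $N_{t,a}$. Outside an event of probability $Ct\exp(-t^{1/4}/C)$, all sample means and covariances are within $t^{-1/4}$ of their true values. Least squares is an orthogonal projection, so in that case
$$b^2t^{3/4}\|\widehat\theta_t-\theta\|^2\le\sum_aN_{t,a}\|(\widehat\theta_t-\theta)^\top a\|^2\le\sum_aN_{t,a}\|\bar X_{t,a}-\mu_a\|^2\le t^{1/2}.$$
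For large $t$, Lemma 2 then gives $\widehat S_t=S^\star$, and $k\to\infty$ gives $H_t=k$. The quadratic forms of $\widehat\Sigma_{t,a}^{-1}$ and $\Sigma_a^{-1}$ are within a factor $1+\varepsilon/3$ of each other, and $\|\widehat\mu_{t,a}-\mu_a\|\le t^{-1/8}/b$. Lemma 8 with $s=\varepsilon/3$ yields the rest of (G1).

Assume (G1) and fix $\lambda'\in U_\varepsilon$. Choose a ball around $\lambda'$ on which $\ell_a\le\ell_a(\lambda')+\varepsilon$ for all $a$. Its intersection with $U$ has positive volume by Lemma 2, and $\eta\mathcal L_t\le Ck$ on it. By (6) and (7) in Appendix D, a draw is kept and falls in this intersection with probability at least $e^{-C'k}$. We have $M_j\ge t/(2k)$ and $k=O(\sqrt{\log t})$. Hence, for large $t$, (G2) fails with conditional probability at most $|U_\varepsilon|e^{-\sqrt t}$.

By (5), (G3) fails with probability at most $e^{-t}$. All these bounds decay faster than any power of $t$, so the last bad checkpoint has all moments finite.

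**Good checkpoints give nearly optimal allocations.** Let $\widehat F(w)$ be the objective in (3). At a good checkpoint $\mathcal D_j\subseteq U$. By (G1), (G2) and Lemma 9, for all $w\in\triangle$,
$$F(w)\le(1+\varepsilon)\widehat F(w)+\varepsilon,\qquad\widehat F(w)\le(1+\varepsilon)(F(w)+2\varepsilon)+\varepsilon.$$
Since $w_j$ maximizes $\widehat F$, we get $F(w_j)\ge v_\varepsilon:=v/(1+\varepsilon)^2-4\varepsilon$, which is positive for small $\varepsilon$.

Let $Y_0$ be the first checkpoint from which on every checkpoint is good and satisfies $t_{i+1}-t_i\le(1+\varepsilon)t_i/k_i$. The latter condition holds beyond a deterministic time, so $Y_0$ has all moments finite. For a checkpoint $t\ge Y:=Y_0/\varepsilon$, superadditivity gives
$$F(N_t)\ge\sum_{i:\,Y_0\le t_i<t}\frac{t_i}{k_i}F(w_i)\ge\frac{1-\varepsilon}{1+\varepsilon}\,v_\varepsilon t.$$
By (G1), $G_t(S^\star)\ge(F(N_t)-\varepsilon t)/(1+\varepsilon)$. This is at least $v_1t$ if $\varepsilon$ is small enough. ∎

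## D LIKELIHOOD RATIO AND PROBABILITY OF DISSENT

### D.1 Proof of Lemma 2

The tied parameters form finitely many hyperplanes through the origin. They cut $\mathbb R^n$ into open convex *cones*, on each of which $S^\star(\cdot)$ is constant. A *chamber* is a nonempty intersection of such a cone with $\Theta^\circ$. Fix $\lambda\in\Theta\cap\mathrm{Alt}(S)$.

**Step 1: $\mathrm{Alt}(S)$ has interior points arbitrarily close to $\lambda$.** Suppose first that some $z\in S$ is dominated under $\lambda$ by some $x$. Adding a small positive multiple of $x-z$ to every column makes $x$ strictly better than $z$ on all objectives. This is an open condition.

Otherwise there is $z\in S^\star(\lambda)\setminus S$. Let $\mathcal T=\{x\in\mathcal Z:\lambda^\top x=\lambda^\top z\}$. Each $x\notin\mathcal T$ is strictly worse than $z$ on some objective, and this persists near $\lambda$. If $\mathcal T=\{z\}$, we are done. If not, choose a small $y\in\mathbb R^h$ whose inner products with the elements of $\mathcal T$ are distinct.

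- If $d\ge2$, add $y$ to the first column and $-y$ to the second. Every $x\ne z$ is then strictly worse than $z$ on some objective, which is an open condition.
- If $d=1$, the parameters $\lambda\pm y$ have unique and distinct best answers. One of these two singletons differs from $S$.

**Step 2: $\lambda$ lies in the closure of a chamber contained in $\mathrm{Alt}(S)$.** There are finitely many cones, so Step 1 gives a cone $\mathcal K\subseteq\mathrm{Alt}(S)$ with $\lambda\in\overline{\mathcal K}$. We show that $\lambda\in\overline{\mathcal K\cap\Theta^\circ}$. This is clear if $\lambda\in\Theta^\circ$. If $\lambda$ is not tied, it follows from $\lambda\in\mathcal K\cap\overline{\Theta^\circ}$. In the remaining case $0\in\Theta^\circ$, so $s\lambda\in\Theta^\circ\cap\overline{\mathcal K}$ for $0<s<1$, and we let $s\to1$.

**Step 3: the volume bound.** Choose $r_0>0$ and $r_1\ge1$ such that every chamber contains a ball of radius $r_0$ lying in $\mathbb B(0,r_1)$. Set
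$$\kappa=\frac{r_0}{r_1\sqrt n}.$$
Take such a ball in the chamber of Step 2, and shrink it toward $\lambda$ by the factor $u/(r_1+\|\lambda\|)$. The image lies in $\mathbb B(\lambda,u)$ and, by convexity, in the chamber. Its radius is at least $ur_0/(r_1(1+\|\lambda\|))$. It therefore contains a cube of side $\kappa u/(1+\|\lambda\|)$.

**Step 4: local constancy.** If $v>0$, then $\theta\notin\overline U$, since $\ell$ is continuous and $\ell(\theta)=0$. The claim follows when $\theta\in\Theta^\circ$, and it is immediate when $\theta$ is not tied. Otherwise $0\in\Theta^\circ$. If $\theta$ were in $\overline{\mathrm{Alt}(S^\star)}$, then $s\theta\in\Theta^\circ\cap\overline{\mathrm{Alt}(S^\star)}\subseteq\overline U$ for all $0<s<1$. This would give $\theta\in\overline U$. ∎

### D.2 Proof of Lemma 3

We drop the index $t$ and write $\mathcal L_{\mathcal B}=\sum_{a\in\mathcal B}N_a\widehat\ell_a$. By construction,
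$$\mathbb P(\text{a draw is kept and lies in }E)=\frac1J\int_Ee^{-\eta\mathcal L},\tag{6}$$
where $J=\int e^{-\eta\mathcal L}$ in the known model and $J=\int e^{-\eta\mathcal L_{\mathcal B}}$ in the unknown model.

**The normalizing constant.** We have $\eta N_a/\sqrt k\ge d+1$ and $\varphi(x)\ge\frac12\log(1+x)$. Also,
$$\int_{\mathbb R^d}(1+\|y\|^2)^{-(d+1)/2}\,dy=\frac{\pi^{(d+1)/2}}{\Gamma((d+1)/2)}\le\pi^d.$$
The map $\lambda\mapsto(\lambda^\top a)_{a\in\mathcal B}$ has Jacobian at least $b^n$ in absolute value. Changing variables gives
$$J\le\int e^{-\eta\mathcal L_{\mathcal B}/\sqrt k}\le(\pi H/b)^n.\tag{7}$$
In each model, the exponent defining $J$ vanishes at some point $\lambda_0$, and its magnitude is at most $kH^2\|\lambda-\lambda_0\|^2/2$. Hence $J\ge(2\pi/(kH^2))^{n/2}$.

**Upper bound.** On $\Theta\cap\mathrm{Alt}(S)$ we have $\mathcal L\ge(1-k^{-1/2})G(S)+\mathcal L_{\mathcal B}/\sqrt k$. By (6), (7) and the lower bound on $J$,
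$$p(S)\le e^{-(1-k^{-1/2})\eta G(S)}\big(\sqrt{\pi k/2}\,H^2/b\big)^n.$$
The last factor is at most $e^\Lambda$.

**Lower bound.** Fix $\lambda'\in\Theta\cap\mathrm{Alt}(S)$ and put $u=1/(kH)$. For $\lambda\in\mathbb B(\lambda',u)$ we have $\|(\lambda-\lambda')^\top a\|_{\widehat\Sigma_a^{-1}}\le1/k$. Lemma 8 with $s=1/k$ gives $\widehat\ell_a(\lambda)\le(1+1/k)\widehat\ell_a(\lambda')+1/k$. Since $\eta t=k$,
$$\eta\mathcal L(\lambda)\le(1+1/k)\,\eta\mathcal L(\lambda')+1.$$

Next we bound $\|\lambda'\|$. Put $x=\eta\mathcal L(\lambda')/((d+1)\sqrt k)$, so that $\widehat\ell_a(\lambda')\le x$ for all $a$. Since $r\le e^{\varphi(r^2)}$ for $r\ge0$, we get $\|\lambda'^\top a\|\le H+He^x$. Hence $1+\|\lambda'\|\le3\sqrt h\,He^x/b$.

Lemma 2, (6) and (7) now give
$$p(S)\ge e^{-(1+1/k)\eta\mathcal L(\lambda')-1-nx}\Big(\frac{\kappa b^2}{3\pi\sqrt h\,kH^3}\Big)^n.$$
Use $nx\le h\eta\mathcal L(\lambda')/\sqrt k$ and $k\le H$, and let $\mathcal L(\lambda')$ tend to $G(S)$. ∎

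## E ASYMPTOTIC EXPECTED SAMPLE COMPLEXITY

**Proof of Theorem 1.** Correctness is Lemma 4. Choose $v/(1+\varepsilon)<v_3<v_2<v_1<v$, and take $Y$ from Lemma 6. The $o(\cdot)$ terms in the next paragraph are deterministic and independent of $\delta$.

**Stopping time.** Consider a checkpoint $t=t_j\ge\max\{Y,L/v_3\}$. If $t$ exceeds a constant, then
$$\beta_t\le\frac k{k-1}\big(v_3t+(2Kd+2)\log t\big)\le v_2t\qquad\text{and}\qquad g(t)=e^{k^2}.$$
As $H_t=k$, we have $\Lambda_t=O(\log k)$. By (1) and (2),
$$p_t(S^\star)\le e^{-v_1k+o(k)},\qquad q_t\ge e^{-v_2k-o(k)}.$$
Lemma 6 and (4) then give
$$\frac{|\mathcal D_j|+\beta_t}{M_j}\le2e^{-v_1k+o(k)}+2(1+v)ke^{-k^2}<\frac{q_t}2$$
once $t$ exceeds a constant $\bar t$. The algorithm has therefore stopped by the first checkpoint beyond $\max\{Y,\bar t,L/v_3\}$. By (4), $t_{j+1}/t_j\to1$. Since $1/v_3<(1+\varepsilon)T^\star$, this proves the bound on $\tau_\delta$, with $Y_\varepsilon$ at most $2Y$ plus a constant. Taking expectations, letting $\varepsilon\to0$ and using Lemma 1 gives the limit.

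**Number of draws.** Summing the $M_j$ gives $Q_\delta\le\tau_\delta\,g(\tau_\delta)$. Take $\varepsilon=1$. If $Y_1\le T^\star L$, then $\tau_\delta\le3T^\star L$. Otherwise $Q_\delta\le\tau_\delta^2\le9Y_1^2$. This proves the bound on $\mathbb E_\nu[Q_\delta]$.

Given $\bar Q$, let $f(x)=\inf\{\bar Q(\delta)/\log(1/\delta):\log(1/\delta)\ge x\}$, which is non-decreasing and diverges. Take
$$g(t)=\max\big\{1,\lfloor\min(t,f(\sqrt t)^{1/2})\rfloor\big\}.$$
For small $\delta$ we have $3T^\star L\le L^2$. Hence $\mathbb E_\nu[Q_\delta]=O(Lf(L)^{1/2})$, whereas $\bar Q(\delta)\ge Lf(L)$. ∎

## F LOWER BOUND ON THE NUMBER OF DRAWS

**Proof of Theorem 2.** Constants $C,C_1,\dots$ do not depend on $\varepsilon$, $\rho$ or $\delta$. Set $\varepsilon=4c_0/(1+\rho)$, where $c_0$ is small enough for the finitely many requirements below. Suppose, for a contradiction, that
$$\mathbb E_\theta[\tau]\le(1+\varepsilon/4)T^\star L$$
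along a subsequence, where $\tau=\tau_\delta$. We take $L$ large along it. Let $t_\pm=\lfloor(1\pm\varepsilon)T^\star L\rfloor$, and let sampling continue in a fixed way after $\tau$.

**Step 1: the algorithm stops in the window $(t_-,t_+]$.** Let $R_t(\lambda)$ be the log-likelihood ratio of $\theta$ against $\lambda$ after $t$ observations. Under $\mathbb P_\theta$, the process $R_t(\lambda)-\langle N_t,\ell(\lambda)\rangle$ is a martingale whose increments have bounded variance. For each fixed $\lambda$, Doob's inequality shows that, with probability $1-o(1)$,
$$R_t(\lambda)\le\langle N_t,\ell(\lambda)\rangle+L^{2/3}\quad\text{for all }t\le2T^\star L.\tag{8}$$
We claim that for each fixed $\alpha\in(0,1)$,
$$\mathbb P_\theta\big(\tau\le2T^\star L,\ F(N_\tau)\le(1-\alpha)L\big)\to0.\tag{9}$$
On this event, Lemma 9 gives a $\lambda$ in the finite set $U_{\alpha v/4}$ with $\langle N_\tau,\ell(\lambda)\rangle\le(1-\alpha/2)L$. Correctness at $\lambda$ implies
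$$\mathbb P_\theta\big(\tau\le2T^\star L,\ \widehat S_\tau=S^\star,\ R_\tau(\lambda)\le(1-\alpha/4)L\big)\le e^{(1-\alpha/4)L}\delta\to0.$$
Together with (8) and correctness at $\theta$, this proves (9).

Since $F(N_\tau)\le v\tau$, (9) gives $\mathbb E_\theta(1-\tau/(T^\star L))_+\to0$. Thus $\mathbb E_\theta(\tau/(T^\star L)-1)_+\le\varepsilon/4+o(1)$, and $\mathbb P_\theta(\tau>t_+)\le1/4+o(1)$. Let $W=\{t_-<\tau\le t_+\}$, intersected in case (a) with the event that at most $4\rho L$ votes are requested. By Markov's inequality, $\mathbb P_\theta(W)\ge1/2-o(1)$.

By (9), $F(N_\tau/\tau)\ge(1-2\varepsilon)v$ on $W$, up to an event of probability $o(1)$. Upper semicontinuity, compactness and the invertibility hypothesis give a constant $\zeta>0$ such that, for small $\varepsilon$, this inequality forces $V_\tau\succeq2\zeta\tau I$. Removing at most $t_+-t_-$ pulls gives the first of the bounds
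$$V_{t_-}\succeq\zeta t_-I,\qquad\|\widehat\theta_{t_-}-\theta\|\le\varepsilon.\tag{10}$$
The second follows from the first up to probability $o(1)$, because $\sum_{s\le t}a_s(X_s-\mu_{a_s})^\top$ has second moment $O(t)$. Here $a_s$ and $X_s$ are the arm and the observation of round $s$.

Let $\mathcal G$ consist of the history through time $t_-$ and the private randomness of the stopping rule. Put $U'=U_{\varepsilon v/4}$. Let $A\in\mathcal G$ be the event that

- $\tau>t_-$ and (10) holds;
- the inequality in (8) holds at $t_-$ for all $\lambda\in U'$;
- $\mathbb P_\theta(W\mid\mathcal G)\ge1/4$.

The first two conditions hold on $W$ up to probability $o(1)$. Hence $\mathbb P_\theta(A)\ge1/2-1/4-o(1)\ge1/5$.

Fix a history in $A$. As $F(N_{t_-})\le(1-\varepsilon)L$, we can select $\lambda\in U'$ with $\langle N_{t_-},\ell(\lambda)\rangle\le(1-3\varepsilon/4)L$. By (8) and (10),
$$R_{t_-}(\lambda)\le(1-\varepsilon/2)L,\qquad\|\lambda-\theta\|\le C.\tag{11}$$
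Steps 2–4 are conditional on this history, and their bounds are uniform over $A$.

**Step 2: the posterior barely moves in the window.** Let the later observations come from $\theta'\in\{\theta,\lambda\}$, with noise vectors $e_s$. For $t_-\le t\le t_+$,
$$(V_t+\xi I)(\widehat\theta_t-\theta)=(V_{t_-}+\xi I)(\widehat\theta_{t_-}-\theta)+(V_t-V_{t_-})(\theta'-\theta)+\sum_{t_-<s\le t}a_se_s^\top.$$
The window has length at most $3\varepsilon T^\star L$. Apply the maximal inequality for sub-Gaussian martingales to each entry of the last sum. Its norm stays below $\varepsilon t_-$ except with probability $2ne^{-\varepsilon L/C_1}$. By (10) and (11), the event
$$\mathcal O=\{\|\widehat\theta_t-\theta\|\le C_2\varepsilon\text{ for all }t_-\le t\le t_+\}$$
therefore fails with probability at most $2ne^{-\varepsilon L/C_1}$, for either $\theta'$. On $\mathcal O$, throughout the window, $\widehat S_t=S^\star$ and the label is $s_t(\theta)$.

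Whatever arms are pulled, (10) also gives $(1+C_2\varepsilon)^{-1}\Gamma_{t_-}\preceq\Gamma_t\preceq\Gamma_{t_-}$, after enlarging $C_2$ if necessary. All matrices in this range have condition number at most $C$.

**Step 3: one vote carries little information.** For $c>0$, let $I(c)$ be the set of masses that the laws $\mathcal N(m,c\Gamma)$ give to $U$, where
$$\|m-\theta\|\le C_2\varepsilon,\qquad(1+C_2\varepsilon)^{-1}\Gamma_{t_-}\preceq\Gamma\preceq\Gamma_{t_-}.$$
By continuity and Lemma 2, $I(c)$ is a compact interval of positive numbers. Write $\mathrm{kl}$ for the Bernoulli divergence. We claim that, uniformly in $c>0$ and $p,p'\in I(c)$,
$$1-p'\ge1/C,\qquad\mathrm{kl}(p,p')\le C\varepsilon^2,\qquad p\le C(p')^{1-4C_3\varepsilon}.\tag{12}$$

Let $(m,\Gamma)$ and $(m',\Gamma')$ give $p$ and $p'$, and let $f,f'$ be the two densities. By Lemma 2, $S^\star(\cdot)$ is constant on some ball $\mathbb B(\theta,2\Delta)$. We may assume $C_2\varepsilon\le\Delta$. The positive multiples of the points of this ball form a convex cone $\mathcal K$ disjoint from $U$, and $m'+\mathcal K\subseteq\mathcal K$. Hence $1-p'\ge\mathcal N(0,\Gamma')(\mathcal K)\ge1/C$, by the bound on the condition number.

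For $x\in U$, put $y=(c\Gamma')^{-1/2}(x-m')$. Since $\|x-m'\|\ge\Delta$, we have $\|m-m'\|\le C\varepsilon\|x-m'\|$. The condition number bound turns this into $\|m-m'\|_{(c\Gamma')^{-1}}\le C\varepsilon\|y\|$. Comparing the quadratic forms and the determinants gives
$$|\log(f(x)/f'(x))|\le C_3\varepsilon(1+\|y\|^2)\qquad\text{for }x\in U.$$
The constant $C_3$ does not depend on $c$, and $y$ is standard normal under $f'$. For small $\varepsilon$, Cauchy–Schwarz yields
$$(p-p')^2\le p'\int_U(f/f'-1)^2f'\le p'\,\mathbb E\big(e^{C_3\varepsilon(1+\|y\|^2)}-1\big)^2\le C\varepsilon^2p'.$$
The second claim follows from $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. Hölder's inequality gives the third:
$$p\le(p')^{1-4C_3\varepsilon}\big(\mathbb E\,e^{(1+\|y\|^2)/4}\big)^{4C_3\varepsilon}.$$

**Step 4: the rule also stops under $\lambda$.** We modify both experiments from the first time at which $\|\widehat\theta_t-\theta\|>C_2\varepsilon$. From then on, the rule receives the labels $s_t(\theta)$ and independent Bernoulli votes of mean $\min I(c)$. Call the resulting laws $\widetilde{\mathbb P}_\theta$ and $\widetilde{\mathbb P}_\lambda$. They agree with the original laws on $\mathcal O$, so $\widetilde{\mathbb P}_\theta(W)\ge1/5$.

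In the window, the actions of the stopping rule now depend only on the votes. Given the whole past, a vote with inflation $c$ has its mean in $I(c)$. Since $I(c)$ is an interval, the same holds given only the earlier votes.

In case (a), $W$ is determined by at most $4\rho L$ votes. By the chain rule and (12), the divergence between the two laws of these votes is at most $C\rho\varepsilon^2L$. Data processing and $\mathrm{kl}(x,x')\ge x\log(1/x')-\log2$ give
$$\widetilde{\mathbb P}_\lambda(W)\ge2^{-5}\exp(-C_4\rho\varepsilon^2L).\tag{13}$$

In case (b), the parameters $(M,c)$ are deterministic in the window. Some $t$ in the window has $\widetilde{\mathbb P}_\theta(\tau=t)\ge1/(5t_+)$. Write $I(c)=[p_-,p_+]$ at this time. Then $(1-p_-)^M\ge1/(5t_+)$, so $Mp_-\le\log(5t_+)$. If $c_0$ is small enough that $4C_3\varepsilon\rho\le1/2$, then (12) gives
$$Mp_+\le CM^{4C_3\varepsilon}\log(5t_+)=o(L).$$
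Under $\widetilde{\mathbb P}_\lambda$, the rule either stops in the window before $t$, or stops at $t$ with conditional probability at least $(1-p_+)^M\ge e^{-CMp_+}$. So (13) holds in this case too.

Choose $c_0$ so that $C_4\rho\varepsilon\le\min\{1/4,1/(2C_1)\}$. The probability that $\mathcal O$ fails is then negligible compared with the right side of (13). Consequently,
$$\mathbb P_\lambda(\tau<\infty,\widehat S_\tau=S^\star\mid\mathcal G)\ge\mathbb P_\lambda(W\cap\mathcal O\mid\mathcal G)\ge2^{-6}e^{-\varepsilon L/4}.$$

**Step 5: contradiction.** Some $\lambda\in U'$ is selected on a subset $A_\lambda\subseteq A$ with $\mathbb P_\theta(A_\lambda)\ge1/(5|U'|)$. By (11), $\mathbb P_\lambda(A_\lambda)\ge e^{-(1-\varepsilon/2)L}/(5|U'|)$. Returning $S^\star$ is an error under $\lambda$, so
$$\delta\ge\frac{\delta^{1-\varepsilon/4}}{320\,|U'|}.$$
The set $U'$ does not depend on $\delta$, so this fails for small $\delta$. ∎

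## G CONCENTRATION RESULTS

**Lemma 7.** *At each checkpoint $t$, in both models, $\mathbb P_\nu(\mathcal L_t(\theta)>\beta_t)\le\delta/t^2$.*

*Proof.* Represent the observations of each arm as an i.i.d. sequence drawn in advance. Fix counts $m_a\ge\gamma t$ with sum $t$. By (4), $m_a/k\ge(d+1)\sqrt k\ge d+2$. Let
$$E_a=m_a\,\varphi\big(\|\bar X_a-\mu_a\|^2_{\widehat\Sigma_a^{-1}}\big)$$
be computed from the first $m_a$ samples of arm $a$. These variables are independent. When $N_t=(m_a)_a$, we have $\mathcal L_t(\theta)\le\sum_aE_a$. This is an equality in the unknown model. In the known model it holds because least squares is an orthogonal projection for $\sum_aN_{t,a}\|\cdot\|^2_{\Sigma^{-1}}$.

Put $s=1-1/k$. In the known model $2E_a\sim\chi^2_d$, so $\mathbb E e^{sE_a}=k^{d/2}\le t^{d/2}$.

In the unknown model, Hotelling's law says that $\|\bar X_a-\mu_a\|^2_{\widehat\Sigma_a^{-1}}$ is a ratio of independent $\chi^2_d$ and $\chi^2_{m_a-d}$ variables. Thus $e^{-2E_a/m_a}\sim\mathrm{Beta}(\frac{m_a-d}2,\frac d2)$. With $x=(m_a/k-d)/2\ge1$,
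$$\mathbb E e^{sE_a}=\frac{\Gamma(x)}{\Gamma(x+d/2)}\cdot\frac{\Gamma(m_a/2)}{\Gamma((m_a-d)/2)}\le\frac{(m_a/2)^{d/2}}{\Gamma(1+d/2)}\le t^{d/2}.$$
Here we used that $(\log\Gamma)'(y)$ is increasing and at most $\log y$.

Markov's inequality and a union bound over at most $t^K$ count vectors bound the probability by $t^{K+Kd/2}e^{-s\beta_t}\le\delta/t^2$. ∎

## H TECHNICALITIES

**Lemma 8.** *For $x,y\ge0$ and $s>0$, in both models,*
$$\varphi((1+s)x)\le(1+s)\varphi(x),\qquad\varphi((x+y)^2)\le(1+s)\varphi(x^2)+(1+1/s)y^2/2.$$

*Proof.* The function $\varphi$ is increasing and concave with $\varphi(0)=0$. This gives the first inequality and shows that $\varphi$ is subadditive. The second follows from $(x+y)^2\le(1+s)x^2+(1+1/s)y^2$ and $\varphi(z)\le z/2$. ∎

**Lemma 9.** *For each $\varepsilon>0$ there is a finite set $U_\varepsilon\subseteq U$ such that, for all $w\in\mathbb R_+^K$,*
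$$\min_{\lambda\in U_\varepsilon}\langle w,\ell(\lambda)\rangle\le F(w)+\varepsilon\|w\|_1 .$$

*Proof.* By the lemma of Dickson (1913), any subset of $\{0,1,2,\dots\}^K$ has finitely many minimal elements for the coordinatewise order. Apply it to $\{(\lfloor\ell_a(\lambda)/\varepsilon\rfloor)_a:\lambda\in U\}$, and let $U_\varepsilon$ contain one preimage of each minimal element. For every $\lambda\in U$, some $\lambda'\in U_\varepsilon$ then satisfies $\ell_a(\lambda')\le\ell_a(\lambda)+\varepsilon$ for all $a$. ∎
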